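\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\Qrob}{\mathsf{Q}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Zero-Rate Error Exponent Region of the Two-Way AWGN Channel under Expected Power Constraints, with Bounds under Almost Sure Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two terminals exchange messages from sets of sizes $M_1$ and $M_2$ over a two-way AWGN channel with independent noises and signal-to-noise ratios $S_1$ and $S_2$, using a code of fixed block length. Under the expected block (EXP) power constraint, the error exponent region is determined exactly for all fixed $M_1,M_2\ge2$ and all $S_1,S_2>0$. For $M_1=M_2=M$, the largest exponent that both directions can attain together is $\frac{M^2}{M^2-1}(S_1+S_2)$. This is $\frac{2M}{M+1}$ times the value achieved by Palacio-Baus and Devroye. If both message sets grow without bound but subexponentially, the region is the square $[0,S_1+S_2]^2$.
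Under the almost sure (AS) power constraint, inner and outer bounds are given for fixed $M_1,M_2$. When $S_2\ge8S_1$, they agree in the weak direction and differ by at most $2S_1/(M_2-1)$ in the strong one. In that range the region tends, as $M_2\to\infty$, to the rectangle $[0,S_1/2]\times[0,S_2/4+S_1/2]$, so the tradeoff between the directions disappears. At equal signal-to-noise ratios and $M_1,M_2\ge5$, interaction increases both AS exponents at once.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The error exponent of a sequence of codes with block length $n$ and error probability $\prob_e^{(n)}$ is
\[
\liminf_{n\to\infty}-\frac1n\ln\prob_e^{(n)} .
\]
On the additive white Gaussian noise (AWGN) channel, feedback can change this quantity although it does not change capacity. Schalkwijk and Kailath \cite{SK} and Pinsker \cite{Pinsker} showed this for noiseless feedback. Kim, Lapidoth and Weissman \cite{KLW}, Xiang and Kim \cite{XK}, and Burnashev and Yamamoto \cite{BY} showed that part of the gain survives when the feedback link is noisy.

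In Shannon's two-way channel \cite{ShannonTW}, each terminal has a message of its own and may also act as the feedback link of the other. With independent Gaussian noises, interaction does not enlarge the capacity region \cite{Han}. Palacio-Baus and Devroye \cite{PD18,PD} asked what it does for reliability. They defined the region of achievable pairs of error exponents for finite message sets, and gave inner bounds under two constraints on the inputs $X_{i,k}$ of terminal $i$:
\begin{itemize}
\item the almost sure (AS) constraint, $\sum_{k=1}^nX_{i,k}^2\le nP_i$ with probability one;
\item the expected block (EXP) constraint, $\Ex\big[\sum_{k=1}^nX_{i,k}^2\big]\le nP_i$.
\end{itemize}
In their schemes a terminal divides its energy in advance between its own message and feedback, so a gain in one direction is paid for in the other. We show that under either constraint the same energy can serve both directions.

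\subsection{Contributions}

Let $S_i$ be the signal-to-noise ratio (SNR) of the link leaving terminal $i$, and let $M_i\ge2$ be the number of its messages.
\begin{enumerate}
\item Theorem~\ref{th:exp}, proven in Section~\ref{sec:exp}, gives the exact EXP region for all fixed $M_1,M_2$ and all SNRs. For $M_1=M_2$ it strictly contains the region of \cite[Theorem~5]{PD}. The case $M_1\ne M_2$ was left open there. Section~\ref{sec:large} extends the theorem to subexponentially many messages.
\item Theorem~\ref{th:inner}, proven in Section~\ref{sec:inner}, is an AS inner bound for fixed $M_1,M_2$. At equal SNRs and $M_1,M_2\ge5$ it improves on non-interactive signaling in both directions simultaneously.
\item Theorem~\ref{th:outer}, proven in Section~\ref{sec:outer}, is an AS outer bound. For $S_2\ge8S_1$, the two bounds locate the AS region to within $2S_1/(M_2-1)$ and identify its limit as $M_2\to\infty$ (Corollary~\ref{cor:rect}). In this range the weak direction attains the exponent of noiseless feedback.
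\end{enumerate}
We do not determine the AS region in general when $1/8<S_2/S_1<8$.

\subsection{Article outline}

Section~\ref{sec:results} contains the model, the earlier results and our theorems. Sections~\ref{sec:exp}--\ref{sec:outer} contain the proofs. Section~\ref{sec:large} treats growing message sets, Section~\ref{sec:num} compares the bounds numerically, and Section~\ref{sec:concl} concludes.

{\bf Notation.} We write $[M]=\{1,\dots,M\}$ and $t_+=\max\{t,0\}$. Norms are Euclidean unless stated otherwise, and $e_j$ is a standard basis vector. The unit vectors $c_L(1),\dots,c_L(L)\in\R^{L-1}$ form a regular simplex, so that $\frac12\|c_L(w)-c_L(w')\|^2=\frac L{L-1}$ for $w\ne w'$.

\section{Error exponents for the two-way AWGN channel at zero rate}
\label{sec:results}

\subsection{Channel model and definitions}

We use the model of \cite{PD}. Let $\sigma_i^2$ be the noise variance at terminal $i$, and put
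\[
S_i=\frac{P_i}{\sigma_{3-i}^2}>0,\qquad S=S_1+S_2,\qquad \mu_i=\frac{M_i}{4(M_i-1)} .
\]
After each terminal removes its own signal and rescales, the channel is
\[
Y_{i,k}=X_{3-i,k}+N_{i,k},\qquad i=1,2,\quad k=1,\dots,n,
\]
where the $N_{i,k}$ are independent standard Gaussians and the power constraints hold with $S_i$ in place of $P_i$. The messages $W_i$ are uniform on $[M_i]$, independent of each other and of the noise. A code consists of measurable encoders $X_{i,k}=x_{i,k}(W_i,Y_i^{k-1})$ and decoders $\hat W_{3-i}=\phi_i(W_i,Y_i^n)$. The expectation in the EXP constraint is over messages and noise. The error probabilities are $\prob_{e,12}=\prob(\hat W_1\ne W_1)$ and $\prob_{e,21}=\prob(\hat W_2\ne W_2)$. Except in Section~\ref{sec:large}, $M_1$ and $M_2$ do not depend on $n$.

\begin{definition}
A pair $(E_{12},E_{21})\in[0,\infty)^2$ is achievable under the AS (or EXP) constraint if there is a sequence of codes, in which both terminals obey that constraint, such that
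\[
\liminf_{n\to\infty}-\frac1n\ln\prob_{e,12}\ge E_{12},\qquad
\liminf_{n\to\infty}-\frac1n\ln\prob_{e,21}\ge E_{21}.
\]
The error exponent region is the set of achievable pairs.
\end{definition}
A diagonal argument shows that the region is closed.

\subsection{Past work}

\subsubsection{EXP constraint}
For one bit sent in one direction with active noisy feedback, \cite{KLW} achieves the exponent $2S$. It also proves upper bounds, the simplest being $\sum_i(\sqrt{S_i+1}+\sqrt{S_i})^2$. In \cite{PD18}, one-way upper bounds from \cite{KLW} are applied to each direction of the two-way channel with $M_1=M_2=2$. For $M_1=M_2=M$, \cite[Theorem~5]{PD} achieves the triangle
\begin{equation}
\label{eq:triangle}
E_{12}+E_{21}\le\frac M{M-1}\,S .
\end{equation}

\subsubsection{AS constraint}
Without interaction, simplex codes achieve $(\mu_1S_1,\mu_2S_2)$ \cite{Shannon59}. With noiseless feedback, the best exponent of the link $1\to2$ is $S_1/2$ for every fixed $M_1$ \cite{Pinsker,Shepp}. The linear scheme of \cite{XK} approaches this value as the feedback noise vanishes. For $M_1=M_2=M\ge3$ and $S_2>S_1$, \cite[Theorems~3 and~4]{PD} give two-way regions based on passive and active feedback. Both lie in the set
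\begin{equation}
\label{eq:oldAS}
E_{12}\le\frac{2M}{7M-6}\,S_1,\qquad E_{12}+E_{21}\le\mu_2S_2 .
\end{equation}
It is also suggested in \cite{PD} that interaction may give no gain when $S_1=S_2$.

Later work on this channel, such as \cite{Kim24}, designs linear and learned codes for finite block lengths. We know of no larger two-way exponent regions than those above.

\subsection{The region under the EXP power constraint}

\begin{theorem}
\label{th:exp}
For all fixed $M_1,M_2\ge2$, the error exponent region under the EXP constraint is the set of nonnegative pairs satisfying
\begin{align}
\Big(1-\frac1{M_1}\Big)E_{12}+\frac1{M_1}\Big(1-\frac1{M_2}\Big)E_{21}&\le S_1+S_2,\label{eq:exp1}\\
\Big(1-\frac1{M_2}\Big)E_{21}+\frac1{M_2}\Big(1-\frac1{M_1}\Big)E_{12}&\le S_1+S_2.\label{eq:exp2}
\end{align}
\end{theorem}

For $M_1=M_2=M$ this is the quadrilateral with vertices
\[
(0,0),\qquad\Big(\frac{MS}{M-1},0\Big),\qquad\Big(\frac{M^2S}{M^2-1},\frac{M^2S}{M^2-1}\Big),\qquad\Big(0,\frac{MS}{M-1}\Big).
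\]
Thus the sloping side of \eqref{eq:triangle} is optimal only at its end points. On the diagonal the gain is a factor $2M/(M+1)$, which is $4/3$ for $M=2$ and tends to $2$.

\subsection{The region under the AS power constraint}

\begin{theorem}
\label{th:inner}
Fix $M_1,M_2\ge2$. Let $\lambda_1,\lambda_2\ge0$ satisfy $\lambda_1+8\lambda_2\le S_1$ and $\lambda_2+8\lambda_1\le S_2$. Then the following pair is achievable under the AS constraint:
\begin{align*}
E_{12}&=\tfrac12(\lambda_1+5\lambda_2)+\mu_1(S_1-\lambda_1-8\lambda_2),\\
E_{21}&=\tfrac12(\lambda_2+5\lambda_1)+\mu_2(S_2-\lambda_2-8\lambda_1).
\end{align*}
\end{theorem}

When $S_1=S_2$, the choice $\lambda_1=\lambda_2=S_1/9$ gives $E_{12}=E_{21}=S_1/3$. Both values exceed the non-interactive ones if $M_1,M_2\ge5$.

\begin{theorem}
\label{th:outer}
Fix $M_1,M_2\ge2$. Every pair achievable under the AS constraint satisfies
\[
E_{12}\le\min\Big\{\frac{S_1}2,\ \mu_1S_1+\frac{S_2}2\Big\},\qquad
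E_{21}\le\min\Big\{\frac{S_2}2,\ \mu_2S_2+\frac{S_1}2\Big\}.
\]
\end{theorem}

\begin{corollary}
\label{cor:rect}
If $S_2\ge8S_1$, then for all fixed $M_1,M_2\ge2$ the AS region $\mathcal R$ satisfies
\[
\Big[0,\frac{S_1}2\Big]\times\Big[0,\ \mu_2S_2+\frac{S_1}2-\frac{2S_1}{M_2-1}\Big]
\ \subseteq\ \mathcal R\ \subseteq\
\Big[0,\frac{S_1}2\Big]\times\Big[0,\ \mu_2S_2+\frac{S_1}2\Big].
\]
In particular, $\mathcal R$ contains $[0,S_1/2]\times[0,S_2/4+S_1/2]$ and converges to this rectangle as $M_2\to\infty$, uniformly in $M_1$.
\end{corollary}
\begin{proof}
Take $\lambda_1=S_1$ and $\lambda_2=0$ in Theorem~\ref{th:inner}. Then $E_{12}=S_1/2$ and
\[
E_{21}=\mu_2S_2+\frac{S_1}2-\frac{2S_1}{M_2-1}=\frac{S_2}4+\frac{S_1}2+\frac{S_2-8S_1}{4(M_2-1)} .
\]
The second inclusion is Theorem~\ref{th:outer}, and $\mu_2\to1/4$.
\end{proof}

In this limit, each direction is as reliable as it could be if the other direction were given up entirely.

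For $M_1=M_2\ge3$ and $S_2\ge8S_1$, Theorem~\ref{th:inner} covers the whole set \eqref{eq:oldAS}. To see this, take $\lambda_2=0$ and let $\lambda_1$ run over $[0,S_1]$. Then $E_{12}$ runs from $\mu_1S_1$ to $S_1/2$, and $E_{12}+E_{21}\ge\mu_2S_2+(3-8\mu_2)\lambda_1\ge\mu_2S_2$.

\section{The error exponent region under the EXP power constraint: Proof of Theorem~\ref{th:exp}}
\label{sec:exp}

\subsection{A scheme that verifies both messages together}

The terminals first exchange their messages with very little energy, so that each holds a tentative value of the pair $(W_1,W_2)$. They then spend almost all of their energy on testing whether the two tentative pairs are equal. An error in either direction must escape detection on both links.

Following a tentative decision by a confirmation phase is the idea of \cite{SB,YI}. The narrow acceptance test and the rare high-amplitude alarm and retransmission come from \cite{KLW}, and are also used in \cite{PD}. Codewords that carry a party's input together with its guess of the other input appear in interactive coding against adversarial errors \cite{GZ}.

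Let $(E_{12},E_{21})$ satisfy \eqref{eq:exp1} and \eqref{eq:exp2}. By exchanging the terminals if necessary, assume $E_{12}\ge E_{21}$. Put
\[
\beta_0=\Big(1-\frac1{M_1M_2}\Big)E_{21},\qquad\beta_1=\Big(1-\frac1{M_1}\Big)(E_{12}-E_{21}).
\]
Then $\beta_0+\beta_1$ equals the left side of \eqref{eq:exp1}. Index the simplex $c_{M_1M_2}$ by the pairs $a=(a_1,a_2)\in[M_1]\times[M_2]$, and define
\[
\psi(a)=\Big(\sqrt{\beta_0/S}\;c_{M_1M_2}(a),\ \sqrt{\beta_1/S}\;c_{M_1}(a_1)\Big).
\]
Then $\|\psi(a)\|\le1$, and
\begin{equation}
\label{eq:sep}
\frac S2\|\psi(a)-\psi(b)\|^2\ge
\begin{cases}E_{12}&\text{if }a_1\ne b_1,\\E_{21}&\text{if }a_2\ne b_2.\end{cases}
\end{equation}
Fix $0<\delta<1/2$ and let $\alpha_i=\sqrt{(1-2\delta)S_i}$. Both terminals carry out the following stages simultaneously, and are silent afterwards.

\textbf{1. Exchange}: Terminal $i$ sends $\sqrt{\delta nS_i}\,c_{M_i}(W_i)$. The other terminal forms the minimum distance estimate $W_i'$. Terminal 1 now holds $a=(W_1,W_2')$, and terminal 2 holds $b=(W_1',W_2)$.

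\textbf{2. Verification}: Terminal 1 sends $\sqrt n\,\alpha_1\psi(a)$, and terminal 2 sends $\sqrt n\,\alpha_2\psi(b)$. Terminal 2 accepts its received vector $Y$ if
\begin{equation}
\label{eq:test}
\ip{Y-\sqrt n\,\alpha_1\psi(b)}{\psi(b')-\psi(b)}\le\delta\sqrt n\,\|\psi(b')-\psi(b)\|\quad\text{for every pair }b'.
\end{equation}
Terminal 1 applies the same test with $a,\alpha_2$ in place of $b,\alpha_1$.

\textbf{3. Alarm}: In one channel use, a terminal sends $2n$ if it did not accept, and $0$ if it did. A terminal is called \emph{alerted} if it did not accept or if its output in this stage exceeds $n$.

\textbf{4. Retransmission}: If terminal $i$ is alerted, it sends $2nW_i$ in one channel use, and decodes to the $w\in[M_{3-i}]$ for which $2nw$ is nearest to its output. Otherwise it sends $0$ and keeps its estimate from stage 1.

\subsection{Power and probability of error analysis}

Condition on any message pair. We use the bound $e^{-t^2/2}$ on the probability that a standard Gaussian has magnitude at least $t\ge0$. Let $\mathcal B$ be the event that one of the four noise samples in stages 3 and 4 has magnitude at least $n$. Then $\prob(\mathcal B)\le4e^{-n^2/2}$.

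A terminal is alerted only if $a\ne b$, or a test fails although $a=b$, or $\mathcal B$ occurs. The simplex points are at distance at least $1$ from each other, so the probability of this is at most
\begin{equation}
\label{eq:alert}
\sum_{i=1}^2M_ie^{-\delta nS_i/8}+2M_1M_2e^{-\delta^2n/2}+4e^{-n^2/2}.
\end{equation}
Terminal $i$ spends at most $(1-\delta)nS_i$ in stages 1 and 2. In stages 3 and 4 it spends at most $8n^2M_i^2$, and only when alerted. By \eqref{eq:alert}, the EXP constraint holds for large $n$.

Outside $\mathcal B$, if either terminal does not accept, then both are alerted and both decode correctly. If both accept, neither is alerted. So outside $\mathcal B$ the event $\hat W_1\ne W_1$ requires that $a_1\ne b_1$ and that both terminals accept.

Condition on $(a,b)$ and put $d=\|\psi(a)-\psi(b)\|$. If $d>0$, taking $b'=a$ in \eqref{eq:test} shows that terminal 2 accepts only if a standard Gaussian is at most $-\sqrt n(\alpha_1d-\delta)$. The same holds at terminal 1, with $\alpha_2$ and an independent Gaussian. By \eqref{eq:sep},
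\[
\prob_{e,12}\le\exp\Big(-\frac n2\sum_{i=1}^2\big(\alpha_i\sqrt{2E_{12}/S}-\delta\big)_+^2\Big)+4e^{-n^2/2}.
\]
The same bound holds for $\prob_{e,21}$ with $E_{21}$ in place of $E_{12}$. As $\delta\to0$ the two exponents tend to $E_{12}$ and $E_{21}$. Since the region is closed, the pair is achievable.

\subsection{Converse}
\label{sec:expconv}

The following standard change of measure is used here and in Section~\ref{sec:outer}.

\begin{lemma}
\label{lem:com}
Let $Z_1,\dots,Z_n$ be random vectors. Suppose that, given $Z^{k-1}$, the vector $Z_k$ is Gaussian with identity covariance, and has mean $\nu_k(Z^{k-1})$ under $\prob$ and mean $\nu_k'(Z^{k-1})$ under $\Qrob$. Let $\Delta=\sum_k\|\nu_k'-\nu_k\|^2$, and assume $\Ex_\Qrob\Delta<\infty$. For every event $F$:
\begin{enumerate}
\item[(a)] $\Qrob(F)\ln\frac1{\prob(F)}\le\frac12\Ex_\Qrob\Delta+\ln2$;
\item[(b)] if $\Delta\le2\gamma$ almost surely on $F$, then $\prob(F)\ge e^{-\gamma-t}\big(\Qrob(F)-t^{-2}\Ex_\Qrob\Delta\big)$ for all $t>0$.
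\end{enumerate}
\end{lemma}
\begin{proof}
We have $\ln\frac{d\Qrob}{d\prob}=\frac12\Delta+T$, where $T=\sum_k\ip{\nu_k'-\nu_k}{Z_k-\nu_k'}$. Under $\Qrob$ the summands of $T$ are martingale differences, so $\Ex_\Qrob T=0$ and $\Ex_\Qrob T^2=\Ex_\Qrob\Delta$. Hence the relative entropy of $\Qrob$ with respect to $\prob$ is $\frac12\Ex_\Qrob\Delta$, and (a) follows by data processing. For (b), use $\prob(F)\ge e^{-\gamma-t}\Qrob(F\cap\{T\le t\})$ and Chebyshev's inequality.
\end{proof}

We combine the view of terminal 1 under one message pair with the view of terminal 2 under another. This is the cut-and-paste argument of communication complexity, and the upper bound in \cite[Section~6]{KLW} is built on such a pairing too. That proof bounds the densities pointwise, whereas we compute the relative entropy exactly.

Fix a code obeying the EXP constraint. Let $\epsilon_{12}(a)$ and $\epsilon_{21}(a)$ be its error probabilities given the message pair $a$. For message pairs $a$ and $b$, let $\Qrob$ be the law of two independent runs of the code. The first has terminals $1,2$ and messages $a$. The second has terminals $1',2'$ and messages $b$. Let $V=(X_1^n,X_2^n)$ and $V'=(X_{1'}^n,X_{2'}^n)$ be the inputs in the two runs, and put
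\[
D(a,b)=\tfrac12\Ex_\Qrob\|V-V'\|^2 .
\]
If $a$ and $b$ are drawn independently and uniformly, then $V$ and $V'$ are independent and identically distributed. Therefore
\begin{equation}
\label{eq:avg}
\frac1{(M_1M_2)^2}\sum_{a,b}D(a,b)=\Ex\|V\|^2-\|\Ex V\|^2\le nS .
\end{equation}

For fixed $a,b$, define a second law $\prob$ on the four output sequences by changing two connections. Terminal $1$ now hears terminal $2'$, and terminal $2'$ hears terminal $1$. As before, terminal $2$ hears terminal $1$, and terminal $1'$ hears terminal $2'$. Under $\prob$, terminals $1$ and $2'$ perform a true run of the code with messages $(a_1,b_2)$. The conditional means of the outputs under $\Qrob$ and $\prob$ differ by $X_{2,k}-X_{2',k}$ at terminal $1$, by $X_{1',k}-X_{1,k}$ at terminal $2'$, and nowhere else. So Lemma~\ref{lem:com} applies with $\Delta=\|V-V'\|^2$.

Apply part (a) to the event that terminal $2'$ decodes to $b_1$, and then to the event that terminal $1$ decodes to $a_2$. This gives
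\begin{align}
D(a,b)+\ln2&\ge\big(1-\epsilon_{12}(b)\big)\ln\frac1{\epsilon_{12}(a_1,b_2)}&&\text{if }a_1\ne b_1,\label{eq:D1}\\
D(a,b)+\ln2&\ge\big(1-\epsilon_{21}(a)\big)\ln\frac1{\epsilon_{21}(a_1,b_2)}&&\text{if }a_2\ne b_2.\label{eq:D2}
\end{align}
Now take a sequence of codes achieving $(E_{12},E_{21})$. Each conditional error probability is at most $M_1M_2$ times the corresponding average. If $E_{12}>0$, then \eqref{eq:D1} gives $D(a,b)\ge nE_{12}-o(n)$ whenever $a_1\ne b_1$. If $E_{12}=0$, this holds trivially. Likewise $D(a,b)\ge nE_{21}-o(n)$ whenever $a_2\ne b_2$.

A fraction $1-1/M_1$ of all $(a,b)$ have $a_1\ne b_1$. A further fraction $(1/M_1)(1-1/M_2)$ have $a_1=b_1$ and $a_2\ne b_2$. Substituting in \eqref{eq:avg} proves \eqref{eq:exp1}. Exchanging the two coordinates proves \eqref{eq:exp2}. \qed

\section{Achievability under the AS power constraint: Proof of Theorem~\ref{th:inner}}
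\label{sec:inner}

Rare high-amplitude signals are not available under the AS constraint. We use instead a protocol with a bounded number of channel uses that decodes correctly whenever the total noise energy is below a threshold. The linear schemes of \cite{Pinsker,XK} also reduce the error event to one of large noise energy. Keeping track of how much noise each candidate message would require goes back to Berlekamp \cite{Berlekamp}.

The new step is that the weak terminal chooses afresh in every round how to divide its energy. If its observation is close to a possible signal of the strong terminal, then the observation is far from the signals of all other messages, and no feedback is needed. If the observation is far from every possible signal, then the noise energy in this round was large. That noise counts toward the threshold for the weak terminal's own message, so the terminal can spend the round on feedback.

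\subsection{Reduction to bounded noise}

Consider a protocol with a fixed number of channel uses, and let $z$ be the vector of all its noise samples on both links. We say that it has \emph{energies} $(A_1,A_2)$ and \emph{margins} $(B_1,B_2)$ if the following holds for all messages, all $z$, and $i=1,2$. Terminal $i$ spends energy at most $A_i$, and terminal $3-i$ computes scores $C_i(w)$, $w\in[M_i]$, such that
\begin{equation}
\label{eq:scores}
C_i(W_i)\le\|z\|^2,\qquad C_i(w)+C_i(w')\ge2B_i\quad\text{for all }w\ne w'.
\end{equation}
Multiplying all amplitudes by $\sqrt\lambda$ and all scores by $\lambda$ multiplies the energies and margins by $\lambda$. Running two protocols in succession and adding their scores adds their energies and margins.

A protocol with energies $(S_1,S_2)$ and nonnegative margins $(B_1,B_2)$ achieves the exponents $(B_1/2,B_2/2)$. Indeed, scale it by $\lambda=n$ and decode to a message of least score. By \eqref{eq:scores}, an error in $W_i$ forces $\|z\|^2\ge nB_i$. As $z$ is standard Gaussian of fixed dimension, this has probability $e^{-nB_i/2+o(n)}$.

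Sending $c_{M_1}(W_1)$, with scores $C_1(w)=\|y-c_{M_1}(w)\|^2$ for the received vector $y$ and $C_2=0$, gives energies $(1,0)$ and margins $(2\mu_1,0)$. The other ingredient is the following building block.

\begin{proposition}
\label{prop:block}
For all $M_1,M_2\ge2$ and $\varepsilon>0$ there is a protocol with energies $(1,8)$ and margins $(1-\varepsilon,5-\varepsilon)$.
\end{proposition}

To obtain Theorem~\ref{th:inner}, run this block scaled by $\lambda_1$. Then run it with the terminals exchanged, scaled by $\lambda_2$. Spend the remaining energies on simplex codes, and let $\varepsilon\to0$. The rest of this section proves the proposition.

\subsection{Signals of the building block}

We use $w$ for elements of $[M_1]$ and $j,l$ for elements of $[M_2]$. Terminal 1 sends $x$ and terminal 2 observes $y$. Terminal 2 sends $u$ and terminal 1 observes $v$.

Call a probability vector \emph{balanced} if no entry exceeds $1/2$. Terminal 2 will maintain a balanced vector $p$ on $[M_1]$, and terminal 1 a balanced vector $q$ on $[M_2]$. These vectors say which candidates still have to be separated. They take the place of the most likely pair of messages in \cite{BY,XK,PD}.

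Fix an integer $K$. Let $\mathcal P$ be a finite set of balanced vectors on $[M_1]$ such that every balanced vector is within $\ell_1$ distance $1/K$ of a member. For each $p\in\mathcal P$ choose unit vectors $f_{p,w}\in\R^2$ with
\begin{equation}
\label{eq:polygon}
\sum_wp_wf_{p,w}=0 .
\end{equation}
To do so, find the first index at which the partial sum of $p$ exceeds $1/2$. The earlier indices, that index, and the later indices form three groups, each of mass at most $1/2$. These masses are the side lengths of a possibly degenerate triangle. Give each group the direction of its side.

Let $\mathcal E$ be the set of two-element subsets of $[M_2]$, and let $\Theta$ be the set of unit vectors in $\R^{\mathcal E\cup\{0\}}$. The signals lie in the spaces
\[
x,y\in\R^2\oplus\big(\R^{M_1}\otimes\R^{\mathcal E\cup\{0\}}\big),\qquad
u,v\in\R^{M_2}\oplus\R^{[M_2]\times\mathcal P}.
\]

\subsubsection{Terminal 2}
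For $\|y\|\le1$ define $\tau_j(y)\in\R^{M_2}$ by
\[
\tau_j(y)_j=0,\qquad\tau_j(y)_l=\Big(\sum_wy_{w,\{j,l\}}^2\Big)^{1/2}\quad(l\ne j).
\]
The entries are norms of disjoint blocks of $y$. So they are nonnegative, $\|\tau_j(y)\|\le1$, and $\tau_j$ is $1$-Lipschitz. With message $j$, observation $y$ and weights $p\in\mathcal P$, terminal 2 sends
\[
U(j,y,p)=\Big(2e_j-\tau_j(y),\ \sqrt{4-\|\tau_j(y)\|^2}\;e_{j,p}\Big).
\]
This vector has energy $8$. We call $p$ its \emph{label}, and write $\mathcal U$ for the compact set of all such vectors. The second block has energy at least $3$, so members of $\mathcal U$ with different labels are at distance at least $\sqrt6$.

\subsubsection{Terminal 1}
For $-1\le m\le1$ put
\[
\rho(m)=\Big((1-m)^2+\tfrac12(1-m^2)\Big)^{1/2}=\Big(\tfrac32-2m+\tfrac12m^2\Big)^{1/2}.
\]
On $[0,1]$ this function decreases strictly from $\sqrt{3/2}$ to $0$. Squaring shows that $\rho(m)\le\sqrt{3/2}\,(1-2m/3)$ on $[-1,1]$. Hence, for $0\le m\le1$,
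\begin{equation}
\label{eq:rho}
\rho(m)+\rho(-m)\le\sqrt6,\qquad\rho(m)+m\le1+\frac1{\sqrt6}<\sqrt2 .
\end{equation}
Given $v$, let $\hat p(v)$ be the label of a nearest point of $\mathcal U$, with ties broken by a fixed order on $\mathcal P$. Define $m(v)\in[0,1]$ by
\[
\rho(m(v))=\min\big\{\operatorname{dist}(v,\mathcal U),\sqrt{3/2}\big\}.
\]
With message $w$, observation $v$ and feedback vector $\theta\in\Theta$, terminal 1 sends the unit vector
\[
X(w,v,\theta)=\Big(m(v)f_{\hat p(v),w},\ \sqrt{1-m(v)^2}\;e_w\otimes\theta\Big).
\]
For balanced $q$, the feedback vector $\theta(q)$ has entries $\theta(q)_{\{j,l\}}=4q_jq_l$, and its entry $\theta(q)_0\ge0$ is chosen to make the norm one. This is possible because
\[
\sum_{j<l}16q_j^2q_l^2=8\sum_jq_j^2\sum_{l\ne j}q_l^2\le4\sum_jq_j^2(1-q_j)\le\sum_jq_j=1 .
\]

\subsection{Noise required in one round}

A terminal does not know what the other terminal observed, so each candidate message may come with its own explanation of a round. The next two lemmas bound the weighted noise energy of these explanations from below.

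\begin{lemma}
\label{lem:weak}
Let $u\in\mathcal U$ have label $p$. For all $y$, all vectors $v_w$, and all $\theta_w\in\Theta$,
\[
\sum_wp_w\Big(\|v_w-u\|^2+\|y-X(w,v_w,\theta_w)\|^2\Big)\ge1 .
\]
\end{lemma}
\begin{proof}
Write $x_w=X(w,v_w,\theta_w)$, $m_w=m(v_w)$ and $\bar x=\sum_wp_wx_w$. Since the $x_w$ are unit vectors, $\sum_wp_w\|y-x_w\|^2\ge1-\|\bar x\|^2$. Their second blocks are mutually orthogonal. By \eqref{eq:polygon}, convexity and $p_w\le1/2$,
\[
\|\bar x\|^2=\Big\|\sum_wp_w\big(m_wf_{\hat p(v_w),w}-f_{p,w}\big)\Big\|^2+\sum_wp_w^2(1-m_w^2)\le\sum_wp_wR_w,
\]
where
\[
R_w=\|m_wf_{\hat p(v_w),w}-f_{p,w}\|^2+\tfrac12(1-m_w^2).
\]
It remains to show that $R_w\le\|v_w-u\|^2$.

If $m_w=0$ or $\hat p(v_w)=p$, then $R_w=\rho(m_w)^2\le\operatorname{dist}(v_w,\mathcal U)^2$, which suffices. Otherwise $v_w$ is at distance $\rho(m_w)$ from a point of $\mathcal U$ whose label is not $p$. Then \eqref{eq:rho} gives
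\[
\|v_w-u\|\ge\sqrt6-\rho(m_w)\ge\rho(-m_w),
\]
while $R_w\le(1+m_w)^2+\frac12(1-m_w^2)=\rho(-m_w)^2$.
\end{proof}

\begin{lemma}
\label{lem:strong}
Let $q$ be balanced and let $x=X(w,v',\theta(q))$. For all $v$, all vectors $y_j$ of norm at most $1$, and all $p^{(j)}\in\mathcal P$,
\[
G(v):=\sum_jq_j\Big(\|y_j-x\|^2+\|v-U(j,y_j,p^{(j)})\|^2\Big)\ge5-m(v')^2+m(v)^2 .
\]
\end{lemma}
\begin{proof}
Write $s=\sqrt{1-m(v')^2}$, $t_j=\tau_j(y_j)$, $u_j=U(j,y_j,p^{(j)})$ and $\bar u=\sum_jq_ju_j$. Put $\kappa=\|q\|^2\le1/2$. We must show that $G(v)\ge4+s^2+m(v)^2$. Since $\|u_j\|^2=8$,
\begin{equation}
\label{eq:G}
G(v)=G(\bar u)+\|v-\bar u\|^2,\qquad G(\bar u)=\sum_jq_j\|y_j-x\|^2+8-\|\bar u\|^2 .
\end{equation}

\emph{Step 1: $G(\bar u)\ge4+s^2$.} The second blocks of the $u_j$ are mutually orthogonal and have energy at most $4$. With convexity, this gives
\begin{equation}
\label{eq:ubar}
\|\bar u\|^2\le\Big\|2q-\sum_jq_jt_j\Big\|^2+4\kappa\le8\kappa+\sum_jq_j\big(\|t_j\|^2-4\ip q{t_j}\big).
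\end{equation}
Next, $\tau_j(x)=s\xi_j$, where $(\xi_j)_j=0$ and $(\xi_j)_l=4q_jq_l\le2q_l$ for $l\ne j$. As $\tau_j$ is $1$-Lipschitz and $t_j$ has nonnegative entries,
\begin{equation}
\label{eq:cost}
\|y_j-x\|^2\ge\|t_j-s\xi_j\|^2\ge\|t_j\|^2-4\ip q{t_j}+s^2\|\xi_j\|^2 .
\end{equation}
Substituting \eqref{eq:ubar} and \eqref{eq:cost} in \eqref{eq:G}, the terms in $t_j$ cancel, and
\[
G(\bar u)\ge8-8\kappa+s^2\Gamma,\qquad\Gamma=\sum_jq_j\|\xi_j\|^2=16\sum_jq_j^3(\kappa-q_j^2).
\]
We claim that $\Gamma\ge8\kappa-3$. For $\kappa<1/4$ the right side is negative. For $\kappa\ge1/4$, use $q_j^2\le1/4$ and the Cauchy--Schwarz bound $\sum_jq_j^3\ge\kappa^2$ to get
\[
\Gamma\ge(16\kappa-4)\kappa^2=8\kappa-3+(2\kappa-1)^2(4\kappa+3).
\]
This proves the claim. Hence $G(\bar u)\ge4+s^2+(1-s^2)(4-8\kappa)\ge4+s^2$.

\emph{Step 2: $G\ge7$ on $\mathcal U$.} Let $\hat u=U(l,\hat y,\hat p)$. For $j\ne l$, the second blocks of $\hat u$ and $u_j$ are orthogonal, so
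\[
\ip{\hat u}{u_j}=\ip{2e_l-\tau_l(\hat y)}{2e_j-t_j}\le\ip{\tau_l(\hat y)}{t_j}\le1 .
\]
Thus $\|\hat u-u_j\|^2\ge14$ for $j\ne l$, and $G(\hat u)\ge14(1-q_l)\ge7$.

\emph{Step 3.} By \eqref{eq:G} and Step 1, the function $r(v)=\sqrt{G(v)-4-s^2}$ has the form $\sqrt{c+\|v-\bar u\|^2}$ with $c\ge0$. It is therefore real and $1$-Lipschitz. By Step 2, $r\ge\sqrt2$ on $\mathcal U$. If $m(v)>0$, then $\operatorname{dist}(v,\mathcal U)=\rho(m(v))$, and \eqref{eq:rho} gives $r(v)\ge\sqrt2-\rho(m(v))\ge m(v)$. If $m(v)=0$, the inequality $r(v)\ge m(v)$ is trivial.
\end{proof}

\subsection{Choice of the weights}

To pass from weighted averages to every pair of messages, we run the exponential weights algorithm \cite{LW,FS} on pairs. Weights capped at $1/2$ and mixtures of pairs correspond as in \cite{WK}. We include the standard proof.

\begin{lemma}
\label{lem:hedge}
Let $M\ge2$ and $\Lambda>0$. There is a rule that selects a balanced vector $p_k$ from $g_1,\dots,g_{k-1}$ such that, for every sequence $g_1,\dots,g_K\in[0,\Lambda]^M$ and all $w\ne w'$,
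\[
\frac12\sum_{k=1}^K\big(g_k(w)+g_k(w')\big)\ge\sum_{k=1}^K\ip{p_k}{g_k}-(2\ln M+\Lambda^2)\sqrt K .
\]
\end{lemma}
\begin{proof}
Put $\eta=K^{-1/2}$. For a two-element set $I\subseteq[M]$, let $\bar g_k(I)$ be the mean of $g_k$ on $I$, and put $\omega_k(I)=\exp(-\eta\sum_{t\le k}\bar g_t(I))$ and $\Omega_k=\sum_I\omega_k(I)$. The vector
\[
p_k(w)=\frac12\sum_{I\ni w}\frac{\omega_{k-1}(I)}{\Omega_{k-1}}
\]
is balanced. Since $e^{-t}\le1-t+t^2$ for $t\ge0$,
\[
\ln\frac{\Omega_k}{\Omega_{k-1}}\le-\eta\ip{p_k}{g_k}+\eta^2\Lambda^2 .
\]
Sum over $k$, and use $\Omega_0\le M^2$ and $\Omega_K\ge\omega_K(\{w,w'\})$.
\end{proof}

\subsection{Building block operation: Proof of Proposition~\ref{prop:block}}

The terminals alternate, sending $x_1,u_1,x_2,\dots,u_K,x_{K+1}$. Terminal 2 projects its noisy copy of $x_k$ onto the unit ball and calls the result $y_k$. Terminal 1 projects its noisy copy of $u_k$ onto the ball of radius $\sqrt8$ and calls the result $v_k$. Projection does not increase the distance to the transmitted vector, so
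\begin{equation}
\label{eq:noise}
\sum_{k=1}^{K+1}\|y_k-x_k\|^2+\sum_{k=1}^K\|v_k-u_k\|^2\le\|z\|^2 .
\end{equation}
With $v_0=0$, the signals are
\[
x_k=X\big(W_1,v_{k-1},\theta(q_k)\big),\qquad u_k=U(W_2,y_k,\tilde p_k),
\]
where the weights $q_k$ and $\tilde p_k$ are obtained as follows. For $k=1,\dots,K$, terminal 2 computes $g_k$ after observing $y_{k+1}$, and terminal 1 computes $h_k$ after observing $v_k$:
\begin{align*}
g_k(w)&=\inf_{v,\ \theta\in\Theta}\Big(\|v-u_k\|^2+\|y_{k+1}-X(w,v,\theta)\|^2\Big),\\
h_k(j)&=\inf_{\|y\|\le1,\ p\in\mathcal P}\Big(\|y-x_k\|^2+\|v_k-U(j,y,p)\|^2\Big).
\end{align*}
The choices $v=u_k$ and $y=x_k$ show that $0\le g_k\le4$ and $0\le h_k\le32$. Terminal 1 obtains $q_k$ from $h_1,\dots,h_{k-1}$ by Lemma~\ref{lem:hedge}, and sets $q_{K+1}=q_K$. Terminal 2 obtains $p_k$ from $g_1,\dots,g_{k-1}$ in the same way, and rounds it to $\tilde p_k\in\mathcal P$ with $\ell_1$ error at most $1/K$. Each of these vectors is available before it is used. The scores are
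\[
C_1(w)=\sum_{k=1}^Kg_k(w),\qquad C_2(j)=\sum_{k=1}^Kh_k(j).
\]

For the true messages, the actual observations and weights are admissible in the infima. Thus
\[
g_k(W_1)\le\|v_k-u_k\|^2+\|y_{k+1}-x_{k+1}\|^2,\qquad h_k(W_2)\le\|y_k-x_k\|^2+\|v_k-u_k\|^2 .
\]
By \eqref{eq:noise}, $C_i(W_i)\le\|z\|^2$ for $i=1,2$.

Lemma~\ref{lem:weak} gives $\ip{\tilde p_k}{g_k}\ge1$, and so $\ip{p_k}{g_k}\ge1-4/K$. Lemma~\ref{lem:strong} gives $\ip{q_k}{h_k}\ge5-m(v_{k-1})^2+m(v_k)^2$, which telescopes. Therefore
\[
\sum_{k=1}^K\ip{p_k}{g_k}\ge K-4,\qquad\sum_{k=1}^K\ip{q_k}{h_k}\ge5K-1 .
\]
By Lemma~\ref{lem:hedge} the protocol has margins $(K-O(\sqrt K),\,5K-O(\sqrt K))$, where the implied constants depend only on $M_1$ and $M_2$. Its energies are $(K+1,8K)$. Scale it by $1/(K+1)$ and take $K$ large. The number of channel uses depends only on $K$, $M_1$ and $M_2$. This proves Proposition~\ref{prop:block}, and with it Theorem~\ref{th:inner}. \qed

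\section{Outer bound under the AS power constraint: Proof of Theorem~\ref{th:outer}}
\label{sec:outer}

By symmetry it suffices to bound $E_{12}$. Fix $W_2=1$. Since $M_1M_2$ is constant, it is enough to bound the error probability from below for one value of $W_1$. The true law of the outputs has a positive density, so each encoder meets its energy bound for Lebesgue-almost every output sequence. It therefore does so under the laws used below. We apply Lemma~\ref{lem:com}(b) with $t=n^{2/3}$. In both applications $\Delta\le nS$, so $t^{-2}\Ex_\Qrob\Delta\to0$.

The bound $S_1/2$ is the noiseless feedback bound of \cite{Pinsker,Shepp}; here is a short proof. Under $\Qrob$, let terminal 2 hear pure noise, while terminal 1 has message $w$ and hears terminal 2. The law of $\hat W_1$ does not depend on $w$, so we can choose $w$ with $\Qrob(\hat W_1\ne w)\ge1/2$. Relative to the true law $\prob$ we have $\Delta=\|X_1^n\|^2\le nS_1$. Hence $\prob(\hat W_1\ne w)\ge e^{-nS_1/2-o(n)}$.

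For the second bound we cut the link $2\to1$, in the spirit of the reference channel of \cite[Section~4]{KLW}. Run $M_1$ copies of terminal 1, one for each message, each hearing independent pure noise. Their input sequences $X^{(w)}$ satisfy
\[
\sum_{w<w'}\|X^{(w)}-X^{(w')}\|^2\le M_1\sum_w\|X^{(w)}\|^2\le M_1^2nS_1 .
\]
Almost surely some pair is thus at squared distance at most $2M_1nS_1/(M_1-1)=8\mu_1nS_1$. Fix $w\ne w'$ for which the event
\[
\mathcal A=\big\{\|X^{(w)}-X^{(w')}\|^2\le8\mu_1nS_1\big\}
\]
has probability at least $2/M_1^2$.

Under $\Qrob$, these two copies hear pure noise, and terminal 2 hears $\frac12(X^{(w)}+X^{(w')})$ plus noise. After exchanging $w$ and $w'$ if necessary, the event $F=\mathcal A\cap\{\hat W_1\ne w\}$ has $\Qrob(F)\ge1/M_1^2$. Under $\prob$, copy $w$ and terminal 2 hear each other, and copy $w'$ still hears pure noise. Then $\prob(F)$ is at most the error probability given the messages $(w,1)$. On $F$,
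\[
\Delta=\tfrac14\|X^{(w)}-X^{(w')}\|^2+\|X_2^n\|^2\le n(2\mu_1S_1+S_2).
\]
Hence $\prob(F)\ge e^{-n(\mu_1S_1+S_2/2)-o(n)}$. \qed

\section{On growing numbers of messages}
\label{sec:large}

The EXP scheme of \cite{PD} supports about $n/3$ messages in each direction. Theorem~\ref{th:exp} extends to any subexponential number.

\begin{proposition}
\label{prop:large}
Suppose that each $M_i=M_i(n)$ is either a constant at least $2$, or tends to infinity with $\ln M_i=o(n)$. Then the EXP region is given by \eqref{eq:exp1} and \eqref{eq:exp2}, with each $1/M_i$ replaced by its limit. If both sizes tend to infinity, the region is $[0,S_1+S_2]^2$.
\end{proposition}
\begin{proof}
For achievability, define $\beta_0$ and $\beta_1$ using the limits, and let $\ell=\lfloor(n-2)/3\rfloor$. For each $L\in\{M_1,M_2,M_1M_2\}$ that tends to infinity, replace $c_L$ by $L$ unit vectors in $\R^\ell$ whose pairwise inner products are at most $2\sqrt{(\ln L)/\ell}=o(1)$. Such vectors exist: for two independent uniform points of $\{\pm\ell^{-1/2}\}^\ell$, Hoeffding's inequality bounds the probability of a larger inner product by $L^{-2}$. The four stages now fit in $n$ channel uses. Inequality \eqref{eq:sep} holds up to $o(1)$, and \eqref{eq:alert} holds for large $n$. The factors $M_i$, $M_1M_2$ and $8n^2M_i^2$ are $e^{o(n)}$, so the power and error estimates are unaffected.

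For the converse, \eqref{eq:avg}--\eqref{eq:D2} hold for any message sizes. When $a$ and $b$ are independent and uniform, so that $(a_1,b_2)$ is uniform too, Markov's inequality applies to each of the four conditional error probabilities in \eqref{eq:D1} and \eqref{eq:D2}. Outside a fraction $4/n$ of all $(a,b)$, each is at most $n$ times the corresponding average. The lower bounds on $D(a,b)$ in Section~\ref{sec:expconv} hold uniformly outside this exceptional set, and $D(a,b)\ge0$ on it. Substitute in \eqref{eq:avg} and let $n\to\infty$.
\end{proof}

\section{Numerical evaluation}
\label{sec:num}

Table~\ref{tab:num} evaluates the bounds at $S_1=2$ and $S_2=16$, one of the SNR pairs plotted in \cite{PD}. For \cite[Theorem~4]{PD} it shows the corner of the closed region at which $E_{12}$ is largest. At $M=3$ that corner, $(0.8,5.2)$, is dominated by the point $(0.8,5.8)$ of Theorem~\ref{th:inner}, obtained with $\lambda_1=0.4$ and $\lambda_2=0$.

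\begin{table}[htb]
\centering
\caption{Exponents for $S_1=2$, $S_2=16$ and $M_1=M_2=M$}
\label{tab:num}
\begin{tabular}{l|l||c|c|c}
Quantity & Result & $M=3$ & $M=10$ & $M\to\infty$\\\hline\hline
EXP, $E_{12}=E_{21}$ & \cite[Theorem~5]{PD} & $13.5$ & $10$ & $9$\\
 & Theorem~\ref{th:exp} (optimal) & $20.25$ & $18.18$ & $18$\\\hline
AS, $(E_{12},E_{21})$ & No interaction & $(0.75,\,6)$ & $(0.556,\,4.44)$ & $(0.5,\,4)$\\
 & \cite[Theorem~4]{PD} & $(0.8,\,5.2)$ & $(0.625,\,3.77)$ & $(0.571,\,3.43)$\\
 & Theorem~\ref{th:inner}, $\lambda_1=2$, $\lambda_2=0$ & $(1,\,5)$ & $(1,\,5)$ & $(1,\,5)$\\
 & Theorem~\ref{th:outer} (outer bound) & $(1,\,7)$ & $(1,\,5.44)$ & $(1,\,5)$
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:concl}

Under the EXP constraint, the zero-rate error exponent region of the two-way AWGN channel depends on the SNRs only through their sum, and it is attained by verifying the two messages jointly. The tradeoff between the directions vanishes when both message sets grow subexponentially without bound. Under the AS constraint, the tradeoff also vanishes when $S_2\ge8S_1$ and $M_2$ tends to infinity after the block length.

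Three questions remain open. The first is the AS region for SNR ratios between $1/8$ and $8$; the constant $8$ comes from our choice of signals, and we do not know that it is necessary. The second is the gap of $2S_1/(M_2-1)$ in Corollary~\ref{cor:rect}. The third is the region at positive rates, under either constraint.

\begin{thebibliography}{99}

\bibitem{SK} J.~P.~M. Schalkwijk and T.~Kailath, ``A coding scheme for additive noise channels with feedback---I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, no.~2, pp.~172--182, 1966.

\bibitem{Pinsker} M.~S. Pinsker, ``The probability of error in block transmission in a memoryless Gaussian channel with feedback,'' \emph{Probl. Inf. Transm.}, vol.~4, no.~4, 1968.

\bibitem{KLW} Y.-H. Kim, A.~Lapidoth, and T.~Weissman, ``Error exponents for the Gaussian channel with active noisy feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp.~1223--1236, 2011. arXiv:0909.4203.

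\bibitem{XK} Y.~Xiang and Y.-H. Kim, ``Gaussian channel with noisy feedback and peak energy constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~8, 2013. arXiv:1108.3571.

\bibitem{BY} M.~V. Burnashev and H.~Yamamoto, ``On using noisy feedback in a Gaussian channel,'' \emph{Probl. Inf. Transm.}, vol.~50, no.~3, 2014.

\bibitem{ShannonTW} C.~E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1961, pp.~611--644.

\bibitem{Han} T.~S. Han, ``A general coding scheme for the two-way channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~1, pp.~35--44, 1984.

\bibitem{PD18} K.~Palacio-Baus and N.~Devroye, ``Two-way AWGN channel error exponents at zero rate,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018.

\bibitem{PD} K.~Palacio-Baus and N.~Devroye, ``Achievable error exponents of one-way and two-way AWGN channels,'' arXiv:1901.06441, 2019; also in \emph{IEEE Trans. Inf. Theory}, 2021. Theorem numbers and comparisons refer to the arXiv version.

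\bibitem{Shannon59} C.~E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, pp.~611--656, 1959.

\bibitem{Shepp} L.~A. Shepp, J.~K. Wolf, A.~D. Wyner, and J.~Ziv, ``Binary communication over the Gaussian channel using feedback with a peak energy constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, no.~4, pp.~476--478, 1969.

\bibitem{Kim24} J.~Kim, T.~Kim, A.~B. Das, S.~Hosseinalipour, D.~J. Love, and C.~G. Brinton, ``Coding for Gaussian two-way channels: Linear and learning-based approaches,'' arXiv:2401.00477.

\bibitem{SB} J.~P.~M. Schalkwijk and M.~E. Barron, ``Sequential signaling under a peak power constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~17, no.~3, pp.~278--282, 1971.

\bibitem{YI} H.~Yamamoto and K.~Itoh, ``Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~6, pp.~729--733, 1979.

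\bibitem{GZ} M.~Gupta and R.~Y. Zhang, ``The optimal error resilience of interactive communication over binary channels,'' arXiv:2110.15395, 2021.

\bibitem{Berlekamp} E.~R. Berlekamp, ``Block coding with noiseless feedback,'' Ph.D. dissertation, MIT, 1964.

\bibitem{LW} N.~Littlestone and M.~K. Warmuth, ``The weighted majority algorithm,'' \emph{Inf. Comput.}, vol.~108, no.~2, pp.~212--261, 1994.

\bibitem{FS} Y.~Freund and R.~E. Schapire, ``A decision-theoretic generalization of on-line learning and an application to boosting,'' \emph{J. Comput. Syst. Sci.}, vol.~55, no.~1, pp.~119--139, 1997.

\bibitem{WK} M.~K. Warmuth and D.~Kuzmin, ``Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension,'' \emph{J. Mach. Learn. Res.}, vol.~9, pp.~2287--2320, 2008.

\end{thebibliography}

\end{document}
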